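# Which Eigengap Limits the Step Size of Stochastic Recursive Gradients for Eigenvector Computation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence proofs for variance-reduced eigensolvers with full-length epochs require the ratio of step size to mini-batch size to be at most of the order of the eigengap $\lambda_1-\lambda_2$. We ask what happens when this condition fails. For the Riemannian stochastic recursive gradient algorithm, we show that local convergence is governed instead by the second gap $\lambda_1-\lambda_3$. In dimension two, where there is no third eigenvalue, the leading eigenvector is stable for every data set, mini-batch size and epoch length. In higher dimensions, under a non-degeneracy condition, the second gap replaces the first up to logarithmic factors. This is sharp: when three eigenvalues are close, a mini-batch that is too small by a constant factor can make the probability of convergence zero. We also show that VR-PCA is locally the adjoint of the recursive gradient algorithm, so the two methods have exactly the same local rate.

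**Keywords:** principal component analysis, variance reduction, Lyapunov exponent

## 1. Introduction

Let $a_1,\dots,a_n\in\mathbb R^d$ satisfy $\|a_i\|^2\le K$. Suppose that $A=\frac1n\sum_i a_ia_i^\top$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and eigenvectors $u_1,\dots,u_d$. The basic task of principal component analysis is to compute $u_1$. Write
$$\Delta=\lambda_1-\lambda_2,\qquad \Lambda=\lambda_1-\lambda_3 .$$

Chen, Xu and Li (2022) study this task with an inexact Riemannian stochastic recursive gradient algorithm (iRSRG). It runs in epochs of $m$ steps, with step size $\eta$ and mini-batch size $b$. They prove one bound for $d=2$ and a weaker one for $d>2$. Both take $m$ of order $1/(\eta\Delta)$, the time that gradient descent needs to halve the error, and both then require
$$b=\Omega\left(\eta K^2/\Delta\right). \tag{1}$$
The analysis of VR-PCA (Shamir, 2015) has the same requirement, with $b=1$. Its role is to keep second moments under control. A second moment, however, can be large because of trajectories that are almost never seen. This suggests the following question.

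*When Eq. (1) fails, does the algorithm actually stop converging, and does dimension two actually behave differently?*

Our **contributions** are the following.

1. For $d=2$ and $\eta\le1/(2\lambda_1)$, the eigenvector is stable for all data, all $b\ge1$ and all $m\ge1$ (Theorem 3).
2. For $d\ge3$, suppose that $(u_2^\top a_i)^2$ has standard deviation of order $K$. Then Eq. (1) can be weakened to $b=\widetilde\Omega(\eta K^2/\Lambda)$ (Theorem 5). If only $\lambda_2$ is close to $\lambda_1$, the required mini-batch size drops from $1/\Delta$ to $\operatorname{polylog}(1/\Delta)$.
3. For $d=3$ and $\lambda_2=\lambda_3$, Eq. (1) is necessary in the worst case. Without it, the algorithm can converge with probability zero (Theorem 6).
4. VR-PCA has exactly the same local rate as iRSRG (Theorem 7). Neither method admits an inner loop whose cost is linear in $1/\Delta$ (Corollary 8).

**Organization.** Section 2 discusses earlier work. Section 3 states the results for iRSRG, and Section 4 transfers them to VR-PCA. Section 5 concludes. All proofs are in the appendices.

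## 2. Related Works

Shamir (2015) introduced variance reduction for this problem, and Zhang et al. (2016) gave a Riemannian version. Recursive gradients are due to Nguyen et al. (2017) and were extended to manifolds by Kasai et al. (2018). The usual variance analysis needs either Eq. (1) or short epochs, $m=\mathcal O(b/(\eta K)^2)$. We study the regime in which both conditions fail.

Balcan et al. (2016) obtain a wider gap for the noisy power method by iterating a block of vectors. Here the wider gap appears with a single vector and no change to the algorithm. Our results concern the range of parameters in which the algorithms converge. They do not improve the running times of shift-and-invert methods (Garber et al., 2016).

The difference between almost sure and mean-square stability is classical (Khasminskii, 2012). For stochastic gradient descent, Lyapunov exponents and heavy tails have been studied by Gürbüzbalaban et al. (2021), Hodgkinson and Mahoney (2021), and Chemnitz and Engel (2024). The random sums below are truncated *perpetuities* (Kesten, 1973; Vervaat, 1979), and reversing time in such sums is a standard device. Kim et al. (2023) found a time-reversal duality between deterministic first-order methods. We know of no earlier version of Lemma 4 or Theorem 7.

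Table 1: Conditions for $m\asymp1/(\eta\Delta)$, with $K$ and $\lambda_1$ of order one.

| Reference | Setting | Condition | Conclusion |
|---|---|---|---|
| Shamir (2015) | any $d$ | $b=1$, $\eta=\mathcal O(\Delta)$ | convergence from a warm start |
| Chen et al. (2022) | $d>2$ | $b=\Omega(1/\Delta)$, $\eta=\mathcal O(\Delta)$ | convergence, given initial overlap |
| Chen et al. (2022) | $d=2$ | $b=\Omega(1/\Delta)$, $\eta=\mathcal O(1)$ | convergence, given initial overlap |
| Theorem 3 | $d=2$ | any $b$, $\eta=\mathcal O(1)$ | local convergence |
| Theorem 5 | non-degenerate data | $b=\widetilde\Omega(\eta/\Lambda)$, $\eta=\mathcal O(1)$ | local convergence |
| Theorem 6 | an example with $d=3$ | $b\le c\eta/\Lambda$ | no convergence |

## 3. Stability of Stochastic Recursive Gradients

### 3.1. Notation and linearization

The letters $c,C$ denote positive absolute constants. Let $A_1,A_2,\dots$ be independent averages of $b$ matrices $a_ia_i^\top$ drawn uniformly with replacement. An epoch of iRSRG starts from $w_0=\widetilde w_{k-1}$ and $v_0=Aw_0$, iterates
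$$w_{t+1}=\frac{w_t+\eta(I-w_tw_t^\top)v_t}{\|w_t+\eta(I-w_tw_t^\top)v_t\|},\qquad v_{t+1}=v_t+A_{t+1}(w_{t+1}-w_t),$$
and returns $\widetilde w_k=w_m$. We take $v_0$ exact because the outer batch of Chen et al. (2022) is the full data set near $u_1$.

Every realization of an epoch fixes $u_1$. We call $u_1$ **stable** if the probability that $\widetilde w_k\to u_1$ geometrically tends to one as $\widetilde w_0\to u_1$.

Let $H$ and $H_t$ be the compressions of $\lambda_1I-A$ and $\lambda_1I-A_t$ to $u_1^\perp$, and put
$$M_t=I-\eta H_t,\qquad \delta=\eta\Delta .$$
To first order, write $w_t=u_1+x_t$ and $(I-w_tw_t^\top)v_t=-g_t$. The iteration becomes
$$g_0=Hx_0,\qquad g_t=M_tg_{t-1},\qquad x_{t+1}=x_t-\eta g_t .$$
The derivative of an epoch at $u_1$ is therefore
$$J=I-\eta SH,\qquad S=\sum_{t=0}^{m-1}M_t\cdots M_1. \tag{2}$$
For independent copies of $J$, define the Lyapunov exponent
$$\gamma=\lim_{k\to\infty}\tfrac1k\,\mathbb E\log\|J_k\cdots J_1\|\in[-\infty,\infty).$$

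**Lemma 1** *1) If $\gamma<0$, then $u_1$ is stable.*

*2) Suppose that every value of $J$ is invertible and $\inf_{\|x\|=1}\mathbb E\log\|Jx\|>0$. Then, for almost every initial point, $\widetilde w_k$ converges to $\pm u_1$ with probability zero.*

The usual variance argument gives the following baseline.

**Proposition 2** *If $\eta\lambda_1\le1$ and $b>2\eta^2K^2\min\{m,1/\delta\}$, then $\gamma<0$.*

### 3.2. Convergence in two dimensions

Let $\sigma^2$ be the variance of $(u_2^\top a_i)^2$ for a uniformly random $i$, and put $s=\eta\sigma/\sqrt b$.

**Theorem 3** *Let $d=2$ and $\eta\le1/(2\lambda_1)$. For every data set and all $b,m\ge1$,*
$$\gamma\le-\frac1{400}\min\left\{1,\ \eta\Delta m,\ \frac{b\Delta}{\eta\sigma^2}\right\}<0 .$$

In this dimension $J=1-X$ for a scalar random sum $X$. Define
$$\ell(x)=\begin{cases}-\left(w+\frac{w^2}2+\frac{w^3}3\right)\ \text{ with } w=1-|1-x|, & 0\le x\le2,\\ \log(x-1), & x>2.\end{cases}$$
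Then $e^{\ell(x)}\ge\max\{|1-x|,(1+x)/20\}$. The theorem rests on the next inequality.

**Lemma 4** *Let $\mu_1,\mu_2,\dots\ge1/2$ be i.i.d. with mean $1-\delta<1$, and let $X=\delta\sum_{t=0}^{m-1}\mu_1\cdots\mu_t$. Then*
$$\mathbb E\log|1-X|\le\mathbb E\,\ell(X)\le-\tfrac1{50}\,\mathbb E\min\{X,1\}.$$

Two remarks explain why a moment bound would not suffice.

1. The mean squared multiplier of an epoch is
$$\mathbb EJ^2=(1-\delta)^{2m}+s^2\sum_{t=1}^{m-1}\left(1-(1-\delta)^{m-t}\right)^2\left((1-\delta)^2+s^2\right)^{t-1}.$$
For fixed $s>0$ and $m=\lceil1/\delta\rceil$, this is exponentially large in $1/\delta$, although $u_1$ is stable.
2. The facts $X\ge0$ and $\mathbb EX\le1$ do not imply the lemma. If $X=4$ with probability $1/4$ and $X=0$ otherwise, then $\mathbb E\log|1-X|>0$.

### 3.3. Higher dimensions: the second gap

**Theorem 5** *There is an absolute constant $C_0$ with the following property. Let $d\ge3$, $\eta\le1/(4K)$ and $\sigma>0$, and put $L=(K/\sigma)\log(m/\delta)$. If*
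$$b\ge L^{C_0}\,\frac{\eta K^2}{\lambda_1-\lambda_3},$$
*then $\gamma<0$.*

The condition has no explicit dependence on $d$ or $n$, and it depends on $\Delta$ only through a logarithm.

To show that it is sharp, identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and let
$$a(\varphi)=\left(1,\sqrt{2(1-\Delta)}\,e^{i\varphi}\right),\qquad 0<\Delta\le1/2 .$$
In the *circle model*, each sample is $a(\varphi)$ with $\varphi$ uniform. For a finite version, draw $q$ independent uniform angles $\varphi_j$, and let $\mathcal D_q$ consist of the $4q$ points $a(\varphi_j+r\pi/2)$, $0\le r\le3$. In both cases $A=\operatorname{diag}(1,1-\Delta,1-\Delta)$ and $K\le3$.

**Theorem 6** *Let $\eta\le1/2$, $m\ge1/(\eta\Delta)$ and $b\le c\eta/\Delta$.*

*1) In the circle model, $\gamma\ge c\sqrt{\eta/(b\Delta)}$.*

*2) Suppose that $\eta$ avoids a finite set depending on $(\Delta,b,m)$. With probability tending to one as $q\to\infty$, the data set $\mathcal D_q$ has $\gamma>0$ and satisfies the hypotheses of Lemma 1(2). On such a data set, iRSRG converges to $\pm u_1$ with probability zero from almost every initial point.*

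We add two remarks.

1. By Proposition 2, $b>18\eta/\Delta$ gives stability in this example, so the threshold is determined up to a constant. The circle model has $\Lambda=\Delta$ and $\sigma\asymp K$. Hence Theorem 5 is sharp up to logarithms. Padding with a zero coordinate shows that $\lambda_3$ cannot be replaced by $\lambda_4$.
2. In the circle model, $\gamma=\mathbb E\log|1-X|$ with $X$ as in Lemma 4, except that the multipliers $\mu_t$ are complex. Real noise makes $\mathbb E\log\mu_t$ smaller than $\log\mathbb E\mu_t$, so the recursive gradient typically dies out before it overshoots. Rotation-invariant complex noise provides no such damping.

## 4. Application to VR-PCA

An epoch of mini-batch VR-PCA with step size $\eta'$ repeats
$$w_{t+1}\propto w_t+\eta'\left(A_t(w_t-w_0)+Aw_0\right)$$
and returns $w_m$. Let $J'$ be its derivative at $u_1$.

**Theorem 7** *Let $\eta=\eta'/(1+\eta'\lambda_1)$. For every data set and all $b,m$, the matrix $J'$ has the same law as $H^{-1}J^\top H$. In particular, VR-PCA and iRSRG have the same exponent $\gamma$.*

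All the bounds on $\gamma$ above therefore hold for VR-PCA. Shamir (2015) and Chen et al. (2022) ask whether the cost of the inner loop can be made linear in $1/\Delta$. For their two algorithms it cannot, even if the rate is measured along typical trajectories.

**Corollary 8** *In the circle model with $\eta\le1/2$, any parameters for which either algorithm has $\gamma\le-2$ satisfy $mb\ge c/\Delta^2$.*

## 5. Conclusion

For non-degenerate data, the first eigengap sets the speed of these algorithms, while the second sets how much sampling noise they survive. Our stability theorems are local, and we have not proved global convergence in the new regime. We also leave open the correct logarithmic factor in Theorem 5 and the case $\sigma=0$.

## Appendix A. Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** There are finitely many epoch maps. Each is odd and real analytic on the sphere.

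1) Choose $k$ and $\theta>0$ with $\mathbb E\log(\|J_k\cdots J_1\|+\theta)<0$. In a small neighborhood of $u_1$, a block of $k$ epochs multiplies the distance to $u_1$ by at most $\|J_k\cdots J_1\|+\theta$. The logarithms of these factors are the steps of a random walk with negative drift. Such a walk has a finite supremum and tends to $-\infty$ linearly. So, with probability tending to one as $\widetilde w_0\to u_1$, the iterates stay in the neighborhood and converge geometrically.

2) In a small punctured neighborhood of $\pm u_1$, the logarithm of the distance has bounded increments whose conditional means exceed a positive constant. By the martingale law of large numbers, the iterates almost surely leave this neighborhood after every entry. Convergence therefore requires landing exactly on $\pm u_1$.

Each epoch map is analytic and has an invertible derivative at $u_1$, so its critical set is null. Preimages of null sets are then null. Hence only a null set of initial points can ever land on $\pm u_1$. ∎

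For the next proof and for Appendix C, write $\bar M=I-\eta H$, $\Xi_t=M_t-\bar M$ and $\|x\|_H^2=x^\top Hx$. The matrix $\Xi_t$ is a sum of $b$ independent centered terms, each of norm at most $\eta K/b$. With $g_0=Hx$, variation of constants gives
$$g_t=\bar M^tg_0+\sum_{r=1}^t\bar M^{t-r}\Xi_rg_{r-1}.$$
Summing over $t<m$ yields
$$Jx=\bar M^mx-H^{-1}Q,\qquad Q=\sum_{t=1}^{m-1}(I-\bar M^{m-t})\Xi_tg_{t-1}. \tag{3}$$

**Proof of Proposition 2.** Put $\tau=\min\{m,1/\delta\}$ and $\theta=\tau\eta^2K^2/b<1/2$. Let
$$V=\sum_{t<m}\mathbb E\|g_t\|^2,\qquad \bar V=\sum_{t<m}\|\bar M^tg_0\|^2.$$
Orthogonality of martingale increments gives $V\le\bar V+\theta V$, so $V\le2\bar V$.

Every eigenvalue $h$ of $H$ satisfies $(1-(1-\eta h)^t)^2/h\le\eta\tau$ for $t\le m$. Telescoping gives $\|x\|_H^2-\|\bar M^mx\|_H^2\ge\eta\bar V$. By Eq. (3),
$$\mathbb E\|Jx\|_H^2\le\|x\|_H^2-\eta(1-2\theta)\bar V\le\left(1-(1-2\theta)\delta\right)\|x\|_H^2 .$$
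Thus $\mathbb E\|J_k\cdots J_1\|^2$ decays geometrically, and $\gamma<0$. ∎

## Appendix B. Proofs of Lemma 4 and Theorem 3

**Proof of Lemma 4.** Define an increasing $C^1$ function $F$ and two comparison functions on $[0,\infty)$:
$$F(x)=\begin{cases}x^2/2,&x\le1,\\2\sqrt x-\frac32,&x>1,\end{cases}$$
$$\psi_1(x)=\begin{cases}x+x^2,&x\le1,\\3(2-x)^2-1,&1<x\le2,\\-\sqrt x,&x>2,\end{cases}\qquad \psi_2(x)=\begin{cases}x,&x\le1,\\-\frac{x-1}{\sqrt x},&x>1.\end{cases}$$

*Step 1: the effect of noise.* We claim that for $x>0$ and $N\ge1/2$,
$$B:=F(Nx)-F(x)-(N-1)xF'(x)\le\psi_1(x)(\sqrt N-1)^2. \tag{4}$$
Put $u=\sqrt x$, $\rho=\sqrt N$, $v=\rho u$ and
$$R(u)=\tfrac12u^4-2u+\tfrac32=\tfrac12(1-u)^2(u^2+2u+3).$$

Suppose first that $u\le1$. The claim is then $B\le(1+u^2)(v-u)^2$. If $v\le1$, this follows from $B=\frac12(u+v)^2(v-u)^2$. If $v>1$, then
$$B=-R(u)+2(1-u^3)(v-u)-u^2(v-u)^2 .$$
By the discriminant test, it suffices that $(1-u^3)^2\le(1+2u^2)R(u)$. This holds because
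$$(1+2u^2)(u^2+2u+3)-2(1+u+u^2)^2=(1-u)^2 .$$

Suppose next that $u>1$. Then $B=-u(\rho-1)^2+R(v)\mathbf 1_{\{v<1\}}$. If $v\ge1$, which is automatic for $x\ge2$, the claim follows. Otherwise $R(v)\le3(1-v)^2$, and $\rho\ge1/\sqrt2$ gives
$$\frac{1-\rho u}{1-\rho}\le\frac{\sqrt2-u}{\sqrt2-1}\le2-x .$$
This proves Eq. (4).

*Step 2: the effect of drift.* Let $z\ge0$, $x=\delta+(1-\delta)z$ and $T=-\log(1-\delta)$. The path $y(r)=1-e^{-r}(1-z)$, $0\le r\le T$, moves monotonically toward $1$ from $z$ to $x$. Along it, $(1-y)F'(y)\le\psi_2(x)$. Integrating gives
$$F(x)-F(z)\le T\psi_2(x). \tag{5}$$

*Step 3: monotonicity in the epoch length.* Write $X_m$ for $X$, with $X_0=0$. We can write $X_m=\delta+(1-\delta)Z$, where $Z=N_1X'$, $N_1=\mu_1/(1-\delta)$, and $X'$ is a copy of $X_{m-1}$ independent of $N_1$.

Let $N$ be a fresh copy of $N_1$, so that $N\ge1/2$ and $\mathbb EN=1$. Since $X_m\ge X_{m-1}$, the variable $NX_m$ stochastically dominates $Z$. Eqs. (4) and (5) give
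$$0\le\mathbb EF(NX_m)-\mathbb EF(Z)\le\mathbb E(\sqrt N-1)^2\;\mathbb E\psi_1(X)+T\,\mathbb E\psi_2(X).$$
Hence at least one of $\mathbb E\psi_1(X)$ and $\mathbb E\psi_2(X)$ is nonnegative.

*Step 4: comparison with $\ell$.* It remains to check that both $\ell+\frac34\psi_1$ and $\ell+\frac9{10}\psi_2$ are at most $-\min\{x,1\}/50$.

- On $[0,1]$, the first equals $-x(\frac14-\frac x4+\frac{x^2}3)\le-x/5$. The second is at most $-x/10$.
- On $(1,2]$, put $w=2-x$. The first equals $-(\frac34+w-\frac74w^2+\frac13w^3)$. This is convex in $w\in[0,1]$, so the endpoint values bound it by $-1/3$. The second is at most $-w-0.6(1-w)\le-0.6$.
- On $(2,\infty)$, the bound $\log x\le2\sqrt x/e$ shows that the first is at most $(\frac2e-\frac34)\sqrt2<-1/50$. For $y=x-1$, we have $(1+y)\log^2y\le y^2/e^2+4y^2/e^2$. So the second is at most $(\frac{\sqrt5}e-\frac9{10})\frac{x-1}{\sqrt x}<-1/20$. ∎

**Proof of Theorem 3.** The scalars $\mu_t=M_t$ have mean $1-\delta$ and variance $s^2$, and $\mu_t\ge1-\eta\lambda_1\ge1/2$. By Eq. (2) and Lemma 4, $\gamma\le-\mathbb E\min\{X_m,1\}/50$.

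Let $k=\lceil\frac14\min\{m,1/\delta,1/s^2\}\rceil$. Since $X_m\ge X_k$, it suffices to show that $\mathbb E\min\{X_k,1\}\ge\delta k/2$. This is clear if $k=1$. Otherwise $\delta k\le1/2$ and $s^2k\le1/2$, so
$$\mathbb EX_k=1-(1-\delta)^k\ge\tfrac34\delta k,\qquad \mathbb EX_k^2\le(\delta k)^2(1+s^2)^k\le\delta k .$$
Now use $\min\{x,1\}\ge x-x^2/4$. ∎

## Appendix C. Proof of Theorem 5

Since $\sigma\le K/2$ and $\delta\le1/4$, we have $L\ge2\log(m/\delta)\ge2$. In this appendix, $U\lesssim V$ means $U\le L^CV$ for an absolute constant $C$ that does not depend on $C_0$. Put
$$\delta'=\eta\Lambda,\qquad\varepsilon=s/\sqrt{\delta'}\le L^{-C_0/2}.$$
By Proposition 2, we may assume that $b\le2\eta^2K^2\min\{m,1/\delta\}$. Then $\delta\lesssim s^2$ and $1/m\lesssim s^2$. In particular, $\delta\le\delta'/2$ for large $C_0$.

Let $p=\lceil C_1L\rceil$, where $C_1$ is a large absolute constant fixed before $C_0$, and let $\omega=s^2/(48p)$. Write $\|\cdot\|_p$ for the $L^p$ norm. For martingale differences in a Hilbert space and $p\ge2$, Burkholder (1988) gives
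$$\Big\|\sum_jd_j\Big\|_p\le(p-1)\Big\|\Big(\sum_j\|d_j\|^2\Big)^{1/2}\Big\|_p\le p\Big(\sum_j\|d_j\|_p^2\Big)^{1/2}. \tag{6}$$
In particular, $\|\Xi_tv\|_p\lesssim s\|v\|$ for each fixed $v$.

Fix a nonzero $x\in u_1^\perp$. A prime on a vector denotes its component orthogonal to $u_2$. Set
$$\chi=\Delta|u_2^\top x|,\qquad y=s\|x'\|_H/\sqrt\eta ,$$
and let $\chi^+,y^+$ be the same quantities for $Jx$. Finally, put
$$\mu_t=u_2^\top M_tu_2\in[\tfrac34,\tfrac54],\qquad\Pi_t=\mu_1\cdots\mu_t,\qquad X=\delta\sum_{t<m}\Pi_t,\qquad W=s^2\sum_{t<m}\Pi_t .$$
The $\mu_t$ have mean $1-\delta$ and variance $s^2$, so Lemma 4 applies to $X$.

*Step 1: the vector $g_t$ follows the scalar $\Pi_t$.* The vector $z_t=g_t/\Pi_t$ satisfies $z_t=(D+R_t)z_{t-1}$, where
$$D=\frac{\bar M}{1-\delta},\qquad R_t=\frac{\Xi_t-(\mu_t-\mathbb E\mu_t)D}{\mu_t}.$$
We have $Du_2=u_2$, and $0\preceq D\preceq I-\eta H/2$ on the complement of $u_2$. Moreover,
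$$u_2^\top R_tu_2=0,\qquad\|R_tv\|_p\lesssim s\|v\|,\qquad\|\mathbb ER_t\|\lesssim s^2 .$$
The last bound holds because the numerator of $R_t$ is centered and $\|1/\mu_t-1/\mathbb E\mu_t\|_2\le2s$.

Let $\phi_t=\|D^tg_0'\|$. Diagonalizing $H$ gives $\sum_t\phi_t^2e^{\delta't/2}\le Cy^2/s^2$. Together with Cauchy–Schwarz, this yields
$$s\Big(\sum_t\phi_t^2\Big)^{1/2}+s^2\sum_t\phi_t\lesssim y .$$
Consider the error
$$f_t=z_t-D^tg_0=\sum_{r=1}^tD^{t-r}R_rz_{r-1},$$
and put $\alpha=\max_{t<m}e^{-\omega t}\|u_2^\top f_t\|_p$ and $\alpha'=\max_{t<m}e^{-\omega t}\|f_t'\|_p$.

Split each $R_r$ into its mean and a centered part, and apply Eq. (6) to the centered parts. Only $z_{r-1}'$ contributes to $u_2^\top f_t$. In $f_t'$, the weights decay like $(1-\delta'/2)^{t-r}$. Therefore
$$\alpha\lesssim y+\Big(\frac s{\sqrt\omega}+\frac{s^2}\omega\Big)\alpha'\lesssim y+\alpha',\qquad\alpha'\lesssim y+\varepsilon(\chi+\alpha+\alpha').$$
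For large $C_0$, it follows that $\alpha+\alpha'\lesssim y+\varepsilon\chi$.

*Step 2: a good event.* With probability at least $1-Cm^2e^{-p}$, the following hold for all $r,t<m$:

- (a) $\|f_t\|\lesssim(y+\varepsilon\chi)e^{\omega t}$;
- (b) $\Pi_t\le e^{2p-s^2t/6}$;
- (c) $|\log(\Pi_t/\Pi_r)|\lesssim s|t-r|^{1/2}+s^2|t-r|$;
- (d) $\|Q\|\lesssim s\left(\sum_{t<m}\|g_t\|^2\right)^{1/2}$, with $Q$ as in Eq. (3).

Item (a) follows from Step 1 and Markov's inequality. For (b), Taylor's formula gives $\mathbb E\sqrt{\mu_t}\le e^{-s^2/12}$, and we apply Markov's inequality to $\sqrt{\Pi_t}$. For (c), use Eq. (6) and $|\mathbb E\log\mu_t|\lesssim s^2$.

For (d), the sum $\sum_{t<m}\|g_t\|^2$ lies between $\|g_0\|^2$ and $4^m\|g_0\|^2$. For each $1\le j\le m$, keep only those terms of $Q$ for which the predictable sum $\sum_{r<t}\|g_r\|^2$ is at most $4^j\|g_0\|^2$. Revealed one sample at a time, this stopped martingale has square function at most $2^j\|g_0\|\eta K/\sqrt b$. Apply Eq. (6), Markov's inequality and a union bound over $j$.

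Work on the good event. By (c) and $1/m\lesssim s^2$, each $t<m$ has $\gtrsim s^{-2}$ indices $r<m$ with $\Pi_r\ge\Pi_t/e$. Hence $1\le\max_{t<m}\Pi_t\lesssim W$. By (b), $\Pi_te^{\omega t}\le e^{-s^2t/10}$ for $t>1/\omega$. Consequently,
$$\max_{t<m}\Pi_te^{\omega t}+s^2\sum_{t<m}\Pi_te^{\omega t}\lesssim W,\qquad W\le W_*:=10+s^2\sum_{t\le1/\omega}\Pi_t. \tag{7}$$
Since $\mathbb E\Pi_t\le1$, we also have the unconditional bound $\mathbb EW_*\lesssim1$.

*Step 3: contraction of the expected logarithm.* We have
$$u_2^\top Jx=(1-X)u_2^\top x-\eta\sum_{t<m}\Pi_tu_2^\top f_t .$$
On the good event, (a) and Eq. (7) therefore give
$$\chi^+\le|1-X|\chi+L^CX(y+\varepsilon\chi).$$
Also $\|g_t\|\lesssim\Pi_t\left(\phi_t+(\chi+y)e^{\omega t}\right)$, so (d) and Eq. (7) give $\|Q\|\lesssim W(\chi+y)$. Since $e^{-\delta'm}\le1/(\delta'm)\lesssim\varepsilon^2$, Eq. (3) yields
$$y^+\le e^{-\delta'm}y+\varepsilon\|Q\|\lesssim\varepsilon W(\chi+y).$$

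Define a norm by $\|x\|_*=\chi+\hat y$, where $\hat y=\delta y/(s^2\sqrt\varepsilon)$. Since $X=\delta W/s^2$, the two bounds combine to
$$\|Jx\|_*\le(|1-X|+\varepsilon'X)\chi+\varepsilon'W_*\hat y,\qquad\varepsilon'\lesssim\sqrt\varepsilon .$$
Normalize $\chi+\hat y=1$. Factor out $e^{\ell(X)}\ge\max\{|1-X|,(1+X)/20\}$ and use $\log z\le z-1$. On the good event,
$$\log\|Jx\|_*\le U:=\ell(X)+20\varepsilon'\min\{X,1\}+\hat y\,(20\varepsilon'W_*-1).$$
We always have $U\ge-3$. For large $C_0$, Lemma 4 and $X\ge\delta$ give $\mathbb EU\le-\delta/100$.

Off the good event, use $\|J\|\le2^m$. Up to scaling, $\|\cdot\|_*$ is within a factor $Cs^{-3/2}$ of the Euclidean norm, and $s^2\ge(\sigma/K)^2\delta/2$. Thus $\log\|Jx\|_*\le C(m+L)$, with $C$ independent of $C_1$. For large $C_1$,
$$\mathbb E\max\{\log\|Jx\|_*,-3\}\le-\frac\delta{100}+C(m+L)m^2e^{-p}\le-\frac\delta{200},$$
uniformly over $\|x\|_*=1$. The martingale law of large numbers, applied along the orbit of each basis vector, gives $\gamma\le-\delta/200$. ∎

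## Appendix D. Proof of Theorem 6

*Step 1: reduction to complex multipliers.* Put $\beta=1-\delta$. On $u_1^\perp=\mathbb C$, the compression of $a(\varphi)a(\varphi)^\top$ is $v\mapsto(1-\Delta)(v+e^{2i\varphi}\bar v)$. In the circle model, therefore,
$$M_tv=\beta v+\zeta_t\bar v,$$
where $\zeta_t$ is $\eta(1-\Delta)$ times an average of $b$ independent uniform points of the unit circle. In this appendix, write $s^2=\mathbb E|\zeta_t|^2=\eta^2(1-\Delta)^2/b$. Then $|\zeta_t|\le\beta/2$ and $\mathbb E|\zeta_t|^4\le2s^4$.

By rotation invariance, the variables $\zeta_t\bar g_{t-1}/g_{t-1}$ are again i.i.d. with the law of $\zeta_t$. So for every $x\ne0$, the ratio $Jx/x$ has the law of
$$Y_m=1-X_m,\qquad X_m=\delta\sum_{t<m}\Pi_t,\qquad\Pi_t=\prod_{r=1}^t(\beta+\zeta_r).$$
It follows that $\gamma=\mathbb E\log\|Jx\|=\mathbb E\log|Y_m|$ for every unit vector $x$.

Put $\varrho=s/\sqrt\delta\ge\frac12\sqrt{\eta/(b\Delta)}$. By hypothesis, $\varrho$ exceeds a large constant. Let $k=\lceil s^{-2}\rceil$ and $m'=m-k$. Then $k\delta\le1/4$, $\beta^k\ge3/4$ and $m'\ge3/(4\delta)$.

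*Step 2: the singularity of the logarithm costs only a constant.* We show that
$$\gamma\ge\mathbb E\log^+|Y_{m'}|-C. \tag{8}$$
For a polynomial $P$, let $\mathcal M(P)$ and $\|P\|_1$ be the geometric and arithmetic means of $|P|$ on the unit circle. Then
$$|P(0)|\le\mathcal M(P),\qquad|P'(0)|^2\le9\,\mathcal M(P)\|P\|_1. \tag{9}$$
To see this, factor $P=BR^2$, where $B$ is a finite Blaschke product and $R$ has no zeros in the open disc. Then $|R(0)|^2=\mathcal M(P)$ and $|R(0)|^2+|R'(0)|^2\le\|P\|_1$. Since $|B(0)|,|B'(0)|\le1$, both bounds follow.

Write $Y_m=1-\delta\sum_{t<k}\Pi_t-\Pi_kX'$, where $X'$ is a copy of $X_{m'}$ independent of $\zeta_1,\dots,\zeta_k$. Condition on $X'$. Let $P(z)$ be this expression with $\zeta_1,\dots,\zeta_k$ replaced by $z\zeta_1,\dots,z\zeta_k$. By rotation invariance, the conditional mean of $\log|Y_m|$ is $\mathbb E\log\mathcal M(P)$.

If $|1-X'|\ge1/2$, then $P(0)=\beta^k(1-X')$ shows that this mean is at least $\log^+|1-X'|-C$.

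If $|1-X'|<1/2$, then
$$P'(0)=-\sum_{t=1}^kc_t\zeta_t,\qquad c_t=\delta\sum_{r=t}^{k-1}\beta^{r-1}+\beta^{k-1}X',\qquad\operatorname{Re}c_t\ge\tfrac38 .$$
Ullrich (1988) proved that independent uniform points $\omega_j$ of the unit circle satisfy
$$\mathbb E\log\Big|\sum_jb_j\omega_j\Big|\ge\tfrac12\log\sum_j|b_j|^2-C$$
for all complex coefficients $b_j$. As $ks^2\ge1$, we get $\mathbb E\log|P'(0)|\ge-C$. Moreover $\mathbb E\|P\|_1=\mathbb E|P(1)|\le C$, because $\mathbb E|\Pi_t|^2\le(1+s^2)^k\le e^2$ for $t\le k$. The second bound in Eq. (9) and Jensen's inequality give $\mathbb E\log\mathcal M(P)\ge-C$. This proves Eq. (8).

*Step 3: a large excursion persists.* Consider the martingale
$$Z_t=\mathbb E[Y_{m'}\mid\zeta_1,\dots,\zeta_t]=\beta^{m'}-\sum_{r=1}^t(1-\beta^{m'-r})\zeta_r\Pi_{r-1}.$$
Its increments are conditionally rotation invariant, and $\log^+|\cdot|$ is subharmonic. Hence $\log^+|Z_t|$ is a submartingale.

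Let $j=\lfloor1/(2\delta)\rfloor$. Then
$$\beta^{-j}\Pi_j-1=-\sum_{r=1}^j\frac{\beta^{-r}}{1-\beta^{m'-r}}(Z_r-Z_{r-1}).$$
The weights increase with $r$ and are at most $10$. Summation by parts gives $|\beta^{-j}\Pi_j|\le1+20\max_{r\le j}|Z_r|$.

The variable $\log|\beta^{-j}\Pi_j|$ is a sum of $j$ independent copies of $\log|1+\zeta_1/\beta|$. By the power series of the logarithm, each copy has mean zero, variance at least $s^2/2$ and fourth moment at most $Cs^4$. The sum thus has variance of order $\varrho^2$ and fourth moment $\mathcal O(\varrho^4)$. Its positive part has mean at least $c\varrho$. By the Paley–Zygmund inequality, the sum exceeds $c\varrho$ with probability at least $c$.

Doob's maximal inequality now gives $\mathbb E\log^+|Y_{m'}|\ge c(c\varrho-C)$. Together with Eq. (8), this proves part 1.

*Step 4: finite data sets.* On $\mathcal D_q$, the matrix $J$ is a continuous function of $(m-1)b$ sampled phases of the form $\pm e^{2i\varphi_j}$. Fix the signs and the pattern of repeated indices. Then $\det J$ is a trigonometric polynomial in the distinct angles. Its value when all angles are zero is a polynomial in $\eta$ that equals $1$ at $\eta=0$.

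Exclude the finitely many roots of these polynomials. For every pattern, $\det J$ is then a nonzero trigonometric polynomial. So $J$ is almost surely invertible, and $\log\|J^{-1}\|$ is integrable over the angles.

For a unit vector $x$ and $T>0$,
$$\log\|Jx\|\ge\max\{\log\|Jx\|,-T\}-\left(\log\|J^{-1}\|-T\right)_+ .$$
Average this over the mini-batches. The law of the phases almost surely converges weakly to the uniform law as $q\to\infty$. The first average therefore converges, uniformly in $x$, to a value at least as large as the exponent of the circle model.

Repeated indices have probability $\mathcal O(1/q)$. So the mean of the second average over the data converges to its value in the circle model, which tends to zero as $T\to\infty$. By Markov's inequality, $\inf_{\|x\|=1}\mathbb E\log\|Jx\|>0$ on $\mathcal D_q$ with probability tending to one. This implies $\gamma>0$, and Lemma 1(2) applies. ∎

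## Appendix E. Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** At $u_1$, the normalizing factor of VR-PCA is $1+\eta'\lambda_1$. The linearized iteration is
$$x_{t+1}-x_0=M_t(x_t-x_0)-\eta Hx_0 .$$
Therefore
$$J'=I-\eta\left(I+M_{m-1}+M_{m-1}M_{m-2}+\dots+M_{m-1}\cdots M_1\right)H .$$
The $M_t$ are symmetric and i.i.d. Reversing their order turns the bracket into $S^\top$. Thus $J'$ has the law of $I-\eta S^\top H=H^{-1}J^\top H$. A product of $k$ independent copies has the law of $H^{-1}(J_1\cdots J_k)^\top H$, so the exponents agree. ∎

**Proof of Corollary 8.** Multiply all the $\zeta_t$ in $Y_m$ by $z$ and apply the first bound in Eq. (9). This gives $\gamma\ge m\log(1-\delta)\ge-2m\delta$ for all $b$ and $m$. Hence $\gamma\le-2$ forces $m\ge1/(\eta\Delta)$. Theorem 6 then forces $b>c\eta/\Delta$, so $mb\ge c/\Delta^2$. The proof of Theorem 7 applies unchanged to the circle model and gives the same conclusion for VR-PCA. ∎
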